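# Learning Disjunctions with Abstentions: the Optimal Trade-off in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of disjunctions over $n$ variables when the learner may answer "I don't know". With polynomially many such abstentions, the optimal number of mistakes is $\Theta(n/\log n)$ if running time is ignored. The best known polynomial-time algorithm, due to Demaine and Zadimoghaddam (2013), makes $O(n\log\log n/\log n)$ mistakes. We show that the extra factor cannot be removed, assuming that Goldreich's local pseudorandom generator is secure at every polynomial stretch. Under this assumption we determine the whole trade-off: with $Bn$ abstentions, where $16\le B\le \mathrm{poly}(n)$, the optimal number of mistakes in polynomial time is $\Theta(n\log\log B/\log B)$. An unrestricted learner needs only $n/\log_2 B$. Computation is therefore an obstacle for noise-free disjunctions, even when the number of abstentions is linear in $n$.

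## 1 Introduction

Automated screening systems can usually pass a case to a person. A payment processor may approve a transaction, block it, or send it for review. A moderation system may keep a post, remove it, or ask a moderator. Reviews are routine, while wrong decisions drive customers away. The designer would like to buy as large a reduction in wrong decisions as the review budget allows.

Another example is a diagnostic tool that learns which warning signs indicate a fault. It may call a technician when it is unsure, but it will be switched off after too many false alarms. In both examples the simplest rule to be learned is a disjunction: a case is positive if it has at least one feature from an unknown list.

### 1.1 Learning disjunctions with abstentions

We use the model of Sayedi, Zadimoghaddam and Blum (2010). The target is an unknown set $S\subseteq[n]$ of relevant variables. An example is a set $x\subseteq[n]$, listing the variables that are true. Its label is $1$ (positive) if $x\cap S\neq\emptyset$, and $0$ (negative) otherwise. In each round the learner receives an example, answers $0$, $1$ or $\bot$, and then sees the label. The answer $\bot$ is an *abstention*, and a wrong answer in $\{0,1\}$ is a *mistake*. Disjunctions with negated variables reduce to this case by doubling $n$.

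### 1.2 Learner models

An *unrestricted* learner may use any amount of computation. An *efficient* learner runs in time polynomial in $n$ and $t$ in round $t$. Both may be randomized, and neither is required to represent its hypothesis as a disjunction.

### 1.3 Objective

A learner is *$(M,Q)$-bounded* if, on every fixed finite sequence labelled by a disjunction, with probability at least $2/3$ it makes at most $M$ mistakes and at most $Q$ abstentions. We write $Q=Bn$ and ask for the smallest possible $M$.

### 1.4 Key aspects of the problem

First, disjunctions are easy to learn in the usual sense. A consistent hypothesis can be found in linear time, and $n$ mistakes always suffice. A lower bound must therefore control the number of mistakes to within a factor smaller than $\log\log n$. Second, every negative example reveals that all of its variables are irrelevant. A hard instance has to survive a steady leak of information about the target.

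### 1.5 Contributions

The table compares our results with earlier ones. Here $\delta>0$ is a small constant, and $16\le B\le n^c$ for a constant $c$.

| Source | Learner | Abstentions | Mistakes |
|---|---|---|---|
| Sayedi et al. | unrestricted | $O(n^2)$ | $O(n/\log n)$ |
| Demaine and Zadimoghaddam | unrestricted | $\mathrm{poly}(n)$ | $\Omega(n/\log n)$ |
| Demaine and Zadimoghaddam | efficient | $(1/\delta)^{2^{O(1/\delta)}}n$ | $\delta n$ |
| Demaine and Zadimoghaddam | efficient | $O(n^2\log\log n)$ | $O(n\log\log n/\log n)$ |
| Theorem 1 | efficient | $Bn$ | $O(n\log\log B/\log B)$ |
| Theorem 3 (conditional) | efficient | $Bn$ | $\Omega(n\log\log B/\log B)$ |

The main result is the lower bound. It closes the gap of $\log\log n$ between the earlier bounds for efficient learners. It rests on a cryptographic assumption that is widely used in learning theory. Some assumption is needed at present, since the conclusion implies $\mathrm P\ne\mathrm{NP}$.

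The two theorems also settle the regime of linearly many abstentions. To make at most $\delta n$ mistakes, an efficient learner needs $(1/\delta)^{\Theta(1/\delta)}n$ abstentions, whereas $2^{1/\delta}n$ suffice for an unrestricted one.

## 2 Related Work

Our model lies between the mistake-bound model of Littlestone (1988), which has no abstentions, and the KWIK model of Li, Littman, Walsh and Strehl (2011), which has no mistakes. The closest works are those in the table. Sayedi et al. (2010) also give an efficient learner with $n/3$ mistakes and $O(n)$ abstentions. The lower bound of Demaine and Zadimoghaddam (2013) is information-theoretic, so it cannot separate efficient from unrestricted learners. We know of no earlier computational lower bound for this problem.

Zhang and Chaudhuri (2016) characterize the trade-off for general classes through an extension of the Littlestone dimension. Helmbold, Littlestone and Long (2000) study the related trade-off between false positives and false negatives. Unlike these characterizations, ours accounts for running time.

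Gaps between efficient and unrestricted learning were proved by Blum (1994), Decatur, Goldreich and Ron (1999) and Servedio (2000), for concept classes built from cryptographic primitives. Daniely, Linial and Shalev-Shwartz (2013) prove such a gap for a natural class in the agnostic setting. In our setting the class consists of plain disjunctions and the labels are noise-free. The cryptography enters only through the choice of examples.

The generator we use is due to Goldreich (2000). Its pseudorandomness is studied by Applebaum (2013) and Applebaum and Lovett (2016), among others. Applebaum and Raykov (2016) and Daniely and Vardi (2021) use it to prove hardness of learning. Its connection with planted constraint satisfaction is well known (Feldman, Perkins and Vempala, 2015), and one level of the construction in Theorem 2 is an instance of this connection. What we add is the recursion over levels and its use against abstaining learners.

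## 3 Optimal Unrestricted Strategy

We first recall the benchmark, a form of the enumeration strategy of Sayedi et al. (2010). The learner keeps all disjunctions consistent with the labels seen so far. It predicts a label if more than a $1-1/B$ fraction of them agree on it, and abstains otherwise.

A mistake leaves less than a $1/B$ fraction of the candidates. An abstention leaves at most a $1-1/B$ fraction. There are $2^n$ candidates at the start and the target is never removed, so the strategy is $(n/\log_2B,\ Bn)$-bounded.

It is enough to know the two fractions up to constant factors. If $\mathrm P=\mathrm{NP}$, such estimates can be computed in polynomial time (Stockmeyer, 1983). Hence any proof that efficient learners are asymptotically worse would prove $\mathrm P\neq\mathrm{NP}$.

## 4 The Hardness Assumption

**Definition 4.1.** A *test* of size $q$ is a probability distribution over Boolean circuits of size at most $q$. Its *advantage* between two input distributions is the absolute difference of its acceptance probabilities.

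By averaging, a test is no more powerful than a single circuit of the same size.

**Definition 4.2.** Let $P:\{0,1\}^k\to\{0,1\}$ be a predicate and $U$ a finite set. An *instance with $m$ samples* on $U$ consists of $m$ independent uniform $k$-tuples $e$ of distinct elements of $U$, each accompanied by a bit. In a *random* instance the bits are independent and uniform. In a *keyed* instance, one uniform key $\kappa:U\to\{0,1\}$ is drawn, and the bit of $e$ is $P(\kappa(e))$, where $\kappa$ is applied to each entry of $e$.

*Assumption 1.* For every integer $s\ge2$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. For every polynomial $q$ and all large $v$, every test of size $q(v)$ has advantage at most $1/3$ between keyed and random instances with $v^s$ samples on $v$ points.

This is the assumption of Daniely and Vardi (2021), stated for circuits in place of uniform algorithms. The usual candidates for $P$ are the XOR-MAJ predicates of Applebaum and Lovett (2016). Any predicate with this property is non-constant and has $k\ge2$.

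## 5 Volume Based Abstention

We now give an efficient learner, followed by a matching lower bound. The learner replaces the set of consistent disjunctions by a convex body, and replaces counting by volume estimation. Sayedi et al. (2010) used this idea for linear separators, and for polynomial $B$ the resulting mistake bound is the one obtained by Demaine and Zadimoghaddam (2013). We claim no novelty for the method. We analyze it here because we need a bound for every $B$.

For a set $A$ of variables and a family $\mathcal G$ of examples, let

$$
K(A,\mathcal G)=\Big\{z\in[0,2]^n:\ \sum_{i\in y\cap A}z_i\ge1\ \text{ for all }y\in\mathcal G\Big\}.
$$

**Algorithm 1** (with an integer parameter $a\ge1$).

Start with $A=[n]$ and $\mathcal G=\emptyset$. On each example $x$:

1. If $x\cap A=\emptyset$, answer $0$.
2. If $|x\cap A|>a$, answer $1$.
3. Otherwise, compute an estimate $\hat\rho$ within a factor $2$ of
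$$\rho=\frac{\operatorname{vol}K(A\setminus x,\mathcal G)}{\operatorname{vol}K(A,\mathcal G)}.$$
Answer $1$ if $\hat\rho\le2^{-a-1}$, and $\bot$ if not.
4. If the label is $0$, replace $A$ by $A\setminus x$. If the label is $1$ and the answer was $\bot$, add $x$ to $\mathcal G$.

**Theorem 1.** *Algorithm 1 has an efficient implementation that is $(2n/a,\ 4^{a+1}a!\,n)$-bounded. Hence, for every $B\ge16$, there is an efficient learner with $Bn$ abstentions and $O(n\log\log B/\log B)$ mistakes.*

*Proof.* See Appendix A.1.

The lower bound uses families of sets that look uniformly random although they have a small hitting set.

**Theorem 2.** *Let Assumption 1 hold and fix an integer $c\ge1$. There is an integer $k\ge2$ such that the following holds for every polynomial $q$ and all large $n$. Let $0\le r\le2\ln\ln n$ and $T\le4n^{c+1}$ be integers, and let $W\subseteq[n]$ have $|W|\ge n/4$. Then there is a distribution over tuples $(R,w_1,\dots,w_T)$ of subsets of $W$ such that:*

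1. *Always $|R|\le(2/3)^r|W|$, and each $w_t$ has size $k^r$ and meets $R$.*
2. *Every test of size $q(n)$ has advantage at most $3r/\ln n$ between $(w_1,\dots,w_T)$ and $T$ independent uniform $k^r$-subsets of $W$.*

*Proof.* See Appendix A.2.

**Theorem 3.** *Let Assumption 1 hold. For every integer $c\ge1$ there is $\gamma>0$ with the following property. Let $B=B(n)$ be an integer with $16\le B\le n^c$, and suppose that an efficient learner is $(M(n),Bn)$-bounded. Then for all large $n$,*

$$
M(n)\ \ge\ \gamma\, n\,\frac{\ln\ln B}{\ln B}.
$$

*Proof.* See Appendix A.3.

In particular, under Assumption 1, every efficient learner with polynomially many abstentions makes $\Omega(n\log\log n/\log n)$ mistakes.

### 5.1 Scope of the bounds

The hard sequence in Theorem 3 is drawn without looking at the learner's answers, so the lower bound holds against an oblivious adversary. By Markov's inequality it also applies to learners whose guarantees hold in expectation.

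The same trade-off governs learners that never abstain but are allowed $Bn$ false negatives and only $M$ false positives. For the upper bound, let Algorithm 1 answer $0$ in place of $\bot$. For the lower bound, take such a learner and change its answer from $0$ to $\bot$ whenever the example contains a variable not yet seen in a negative example. The new learner has no false negatives and abstains on at most $n$ negative examples. It is therefore $(M,(B+1)n)$-bounded.

### 5.2 Key Technical Contributions

Suppose the learner sees random sets of size $2b$, a few of which are labelled negative at random. It cannot afford to abstain on most rounds, so it makes about as many mistakes as there are negative examples. However, the positive examples then need a large hitting set. This uses up the variables, and the experiment cannot be repeated many times.

Our first step makes the hitting set small. One use of the generator hides a hitting set of density about $1/2$. We then resample the part of each example that lies inside this set, using a second key, and continue recursively. With $b=k^r$, the density falls to $\varepsilon=(2/3)^r=b^{-\Omega(1)}$. The experiment can now be repeated $\Omega(1/\varepsilon)$ times.

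Our second step deals with the leak from negative examples. We choose them first, and plant the hitting set only among the variables that they do not touch. The negative examples then reveal nothing about the keys. This works when almost all positive examples have at least $b$ untouched variables, which holds if $B\le(4\varepsilon)^{-b}$. Since the right side is $b^{\Omega(b)}$, we may take $b=O(\log B/\log\log B)$. This is the origin of the factor $\log\log B$.

## 6 Conclusion

Under Assumption 1, we determined up to constant factors the number of mistakes that an efficient learner of disjunctions must make, for every abstention budget from linear to polynomial. It exceeds the bound for unrestricted learners by a factor of order $\log\log B$.

Several questions remain. First, the constant $\gamma$ depends on the locality of the generator, and we have not identified its best value. Second, our reduction stops at polynomial budgets, and larger budgets would call for a stronger assumption. Finally, we do not know whether the lower bound follows from the existence of one-way functions alone.

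## Appendix A. Theorems and Proofs

### A.1 Proof of Theorem 1

If some $y\in\mathcal G$ misses $A$, then $K(A,\mathcal G)$ is empty. Otherwise it is an explicitly given polytope between $[1,2]^n$ and $[0,2]^n$. Its volume can then be estimated within any fixed factor greater than $1$, with failure probability $\eta$, in time polynomial in $n$, $|\mathcal G|$ and $\log(1/\eta)$ (Dyer, Frieze and Kannan, 1991). We allow total failure probability $1/(6t^2)$ in round $t$. With probability at least $2/3$ all estimates are accurate, and we assume this from now on.

Write $K$ for the current body. We always have $S\subseteq A$, and every $y\in\mathcal G$ meets $S$. Thus $1\le\operatorname{vol}K\le2^n$. Both updates in step 4 can only shrink $K$.

Step 1 never errs. A mistake in step 2 removes more than $a$ variables from $A$. A mistake in step 3 multiplies the volume by $\rho\le2^{-a}$. Each kind of mistake therefore occurs at most $n/a$ times.

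An abstention on a negative example removes a variable from $A$, so there are at most $n$ of these. Now consider an abstention on a positive example $x$. Let $K'=K(A\setminus x,\mathcal G)$ and $j=|x\cap A|\le a$. Then $K'\subseteq K$ and $\operatorname{vol}K'\ge2^{-a-2}\operatorname{vol}K$.

The coordinates in $x\cap A$ range freely over $[0,2]$ in $K'$. Hence the points with $\sum_{i\in x\cap A}z_i<1$ form a $1/(2^jj!)$ fraction of $K'$. All of them are removed when $x$ joins $\mathcal G$. So the volume of $K$ is multiplied by at most $1-1/(4^{a+1}a!)$. The total number of abstentions is at most

$$
n+(\ln2)\,4^{a+1}a!\,n\ \le\ 4^{a+1}a!\,n .
$$

For the last statement, take the largest $a$ with $4^{a+1}a!\le B$. It satisfies $a=\Omega(\log B/\log\log B)$. ∎

### A.2 Proof of Theorem 2

Take $k$ and $P$ from Assumption 1 with $s=2c+7$.

*Grafting.* Let $x$ be a set and let $w\subseteq U$ satisfy $|w|\le|x\cap U|$. To *graft $w$ into $x$ inside $U$* is to replace $x\cap U$ by a uniformly random subset of $U$ that has the same size and contains $w$. We use the following fact.

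> **(G)** If $x$ is fixed and $w$ is a uniform subset of $U$ of a given size, then the new part is a uniform subset of $U$ of size $|x\cap U|$.

Grafting can be done by drawing a random ordering of $U$ and extending $w$ by the first elements outside it. The ordering is independent of $w$. Let $q_0(n)$ be a polynomial bound on the size of a circuit that performs $T$ grafts with fixed orderings.

*Construction.* We define $\mathrm{Plant}_j(U)$, a distribution over tuples $(R,w_1,\dots,w_T)$, for $0\le j\le r$ and $U\subseteq[n]$ with $|U|\ge3^{j-r}n/4$. For large $n$, every such $U$ has $|U|\ge\sqrt n$.

For $j=0$, let $R=U$ and let the $w_t$ be independent uniform singletons. For $j\ge1$, proceed as follows.

1. Draw a uniform key $\kappa:U\to\{0,1\}$, conditioned on $U'=\kappa^{-1}(1)$ satisfying $|U|/3\le|U'|\le2|U|/3$. Call a $k$-tuple $e$ of distinct elements *accepted* if $P(\kappa(e))\ne P(0,\dots,0)$.
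2. Independently for each $t$, draw $k^{j-1}$ independent uniform accepted tuples, conditioned on being pairwise disjoint. Let $u_t$ be the set of their $k^j$ entries.
3. Draw $(R,w'_1,\dots,w'_T)$ from $\mathrm{Plant}_{j-1}(U')$ with fresh randomness. Obtain $w_t$ by grafting $w'_t$ into $u_t$ inside $U'$.

Every accepted tuple has an entry in $U'$. Thus $|u_t\cap U'|\ge k^{j-1}$ and the graft is defined. By induction, $|R|\le(2/3)^j|U|$, and $w_t\supseteq w'_t$ meets $R$. So $\mathrm{Plant}_r(W)$ satisfies part 1.

*Indistinguishability.* We show by induction on $j$ that every test of size $q(n)+(r-j)q_0(n)$ has advantage at most $3j/\ln n$ between the sets $(w_t)$ of $\mathrm{Plant}_j(U)$ and independent uniform $k^j$-subsets of $U$. For $j=0$ the two distributions coincide. Let $j\ge1$ and fix a test.

First, replace the $w'_t$ by independent uniform $k^{j-1}$-subsets of $U'$. Condition on $\kappa$, the $u_t$ and the orderings. Grafting followed by the test is then a test on $(w'_t)$ whose size is larger by at most $q_0(n)$. By induction, the acceptance probability changes by at most $3(j-1)/\ln n$.

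Given $\kappa$, the $u_t$ are independent, and their law is invariant under permutations of $U'$. Hence, given also $u_t\setminus U'$, the set $u_t\cap U'$ is uniform among the subsets of $U'$ of its size. By (G), after the replacement the sequence $(w_t)$ has the same law as $(u_t)$.

Second, we compare $(u_t)$ with uniform sets. Apply the following procedure to an instance on $U$ with $|U|^{s-1}\ge n^{c+3}$ samples.

- Keep the tuples whose bit differs from $P(0,\dots,0)$.
- Split them into consecutive batches of $k^{j-1}$ tuples.
- Discard every batch whose tuples are not pairwise disjoint.
- Output the entry sets of the first $T$ remaining batches.

With an unlimited supply of samples, a random instance would give independent uniform $k^j$-subsets. A keyed instance, conditioned on the key satisfying the size requirement of step 1, would give exactly $(u_t)$. That requirement fails with probability $e^{-\Omega(\sqrt n)}$.

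In both cases, each tuple is kept with probability at least $4^{-k}$, because $P$ is not constant. By symmetry, each entry of a kept tuple takes any given value with probability at most $3/|U|$. A batch is therefore discarded with probability at most $3k^{2j}/|U|\le1/2$. Since $k^r$ is polylogarithmic in $n$ and $T\le4n^{c+1}$, Chernoff bounds show that the samples run out with probability $e^{-\Omega(n)}$.

The procedure followed by the test has size bounded by a fixed polynomial in $n$, and hence in $|U|$. By Theorem 4 below, its advantage is at most $1/\ln|U|\le2/\ln n$. Including the two failure probabilities, the test has advantage at most $3/\ln n$ between $(u_t)$ and uniform sets. This completes the induction, and the case $j=r$ is part 2. ∎

### A.3 Proof of Theorem 3

Modify the learner so that after $Bn$ abstentions it answers $1$ in place of $\bot$. It remains efficient and $(M,Bn)$-bounded, and it now never exceeds $Bn$ abstentions. Throughout, $n$ is large.

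**Parameters.** Take $k$ from Theorem 2, and let $r$ be the least positive integer with $rk^r\ge5\ln B$. We may assume $r\ge20$. Indeed, replacing $B$ by the maximum of $B$ and a large constant changes the claimed bound only by a constant factor. Put

$$
b=k^r,\qquad \varepsilon=(2/3)^r,\qquad T=4Bn,\qquad \mu=\frac{\varepsilon n}{16b},\qquad p=\frac{\mu}{T}.
$$

Since $r\ge20$, we have $\varepsilon\le1/800$ and $4\varepsilon\le e^{-r/5}$. Therefore

$$
B\,(4\varepsilon)^b\le1. \tag{1}
$$

Minimality of $r$ gives $(r-1)k^{r-1}<5\ln B$. Also $(2k)^r\ge rk^r\ge\ln B$, so $r\ge\ln\ln B/\ln(2k)$. Together these give

$$
b\le10k\ln(2k)\,\frac{\ln B}{\ln\ln B}. \tag{2}
$$

Finally, $2^{r-1}<5c\ln n$, so $r\le2\ln\ln n$. It follows that $b$ and $1/\varepsilon$ are at most polylogarithmic in $n$, and that $\mu\ge\sqrt n$.

We need three elementary estimates. Let $x$ be a uniform $2b$-subset of a set $V$, let $F\subseteq V$ have $|F|\le\varepsilon|V|$, and let $i\in F$. Then

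$$
\Pr[x\subseteq F]\le\varepsilon^{2b},\qquad
\Pr[i\in x,\ x\subseteq F]\le\frac{2b}{|V|}\,\varepsilon^{2b-1},\qquad
\Pr\big[|x\cap F|>b\big]\le4^b\varepsilon^{b+1}. \tag{3}
$$

**Step 1: the ideal phase.** Let $V\subseteq[n]$ have $|V|\ge n/2$. Draw independent uniform $2b$-subsets $x_1,\dots,x_T$ of $V$. Independently, toss a coin for each round, with heads probability $p$.

Labels are assigned in order. Let $N$ be the union of the examples of this phase labelled negative so far.

- If $x_t\subseteq N$, its label is $0$.
- Otherwise, if $N\cup x_t$ contains an earlier positive example of this phase, its label is $1$.
- Otherwise the round is *open*, and the label is $0$ on heads and $1$ on tails.

The set $N$ grows only in open rounds with heads. At no time does it contain a positive example of the phase.

Let $H$ be the union of the examples in all rounds with heads, so that $N\subseteq H$. Let $E$ be the event that there are at most $2\mu$ heads. It depends only on the coins, and $\Pr[E]\ge1-e^{-\mu/3}$. On $E$, the examples with heads together with any one further example cover at most

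$$
(2\mu+1)\,2b=\varepsilon n/4+2b\le\varepsilon|V|
$$

variables.

*Claim. In an ideal phase, any learner that abstains at most $Bn$ times makes at least $\mu/4$ mistakes with probability at least $0.99$.*

Fix an outcome of the coins in $E$ and a round $t$. This round can fail to be open in two ways.

If $x_t\subseteq N$, then $x_t$ lies in the union of the other examples with heads. By (3), this has probability at most $\varepsilon^{2b}$.

Suppose instead that $x_{t'}\subseteq N\cup x_t$ for an earlier positive round $t'$. Then $x_{t'}$ meets $x_t$, because $x_{t'}\not\subseteq N$. Round $t'$ added nothing to $N$. So $x_{t'}$ lies in the union $F$ of $x_t$ and the examples with heads in rounds other than $t'$. The pair $(F,x_t)$ is independent of $x_{t'}$. Summing the second estimate in (3) over $i\in x_t$, this has probability at most $4b^2\varepsilon^{2b-1}/|V|$ for each $t'$.

Using $T/|V|\le8B$ and (1), round $t$ fails to be open with probability at most

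$$
\varepsilon^{2b}+32Bb^2\varepsilon^{2b-1}\ \le\ 33Bb^2\varepsilon^b\ \le\ 33b^24^{-b}\ \le\ 10^{-3}.
$$

Apply Markov's inequality and remove the conditioning on the coins. With probability at least $0.996-e^{-\mu/3}$, at most $T/4$ rounds are not open. The learner abstains at most $T/4$ times. On this event it therefore answers $0$ or $1$ in at least $T/2$ open rounds.

The coin of round $t$ is independent of the past, of $x_t$ and of the learner's answer. In an open round, either prediction is thus wrong with conditional probability at least $\min\{p,1-p\}=p$. By comparison with a binomial variable, the probability that there are at least $T/2$ such rounds but fewer than $pT/4=\mu/4$ mistakes is at most $e^{-\mu/16}$. The claim follows.

**Step 2: the real phase.** Generate a complete ideal phase on $V$, and let $N$ now denote its final value.

If $E$ holds, put $W=V\setminus H$, so that $|W|\ge n/4$, and draw $(R,w_1,\dots,w_T)$ from Theorem 2. In each round with $|x_t\cap W|\ge b$, graft $w_t$ into $x_t$ inside $W$. If $E$ fails, change nothing and put $R=\emptyset$. All labels are kept. The resulting labelled sequence is the *real phase*.

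Negative examples lie in $H$, so they are unchanged. Each grafted example is positive and meets $R$. From every other positive example, choose one variable outside $N$. Let $R^+$ consist of $R$ and the chosen variables. Then

$$
R^+\cap N=\emptyset,\quad\text{every positive example meets }R^+,\quad\text{every negative example lies in }N. \tag{4}
$$

We next bound the number of variables used. On $E$, each of $|N|$, $|R|$ and the number of heads is at most $\varepsilon n$. A round with tails is left ungrafted only if $|x_t\cap H|>b$. By (3) and (1), the expected number of such rounds is at most $T4^b\varepsilon^{b+1}\le4\varepsilon n$. Failure of $E$ contributes at most $ne^{-\mu/3}\le\varepsilon n$. Hence

$$
\mathbf E\,|N\cup R^+|\le8\varepsilon n. \tag{5}
$$

**Step 3: comparing the two phases.** Suppose for the moment that the $w_t$ are independent uniform $b$-subsets of $W$. We show that the labelled sequence then has exactly the law of the ideal phase.

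Condition on the coins and on all the traces $x_t\cap H$. These determine the examples with heads, and hence $H$ and $W$. They also determine the labels, by induction on $t$. Indeed, on tails the label depends only on whether $x_t\subseteq N$. On heads it depends in addition on whether an earlier positive example lies in $N\cup x_t$. In both cases the containing set is a subset of $H$. An example lies in such a set exactly when its trace has size $2b$ and lies in that set.

Under this conditioning, the sets $x_t\cap W$ are independent uniform subsets of $W$ of prescribed sizes. By (G), they have the same joint law after grafting. This proves the assertion.

Now fix the state of the learner at the start of the phase, reached after polynomially many rounds. Condition on the ideal phase, with $E$ holding. Consider the test that takes $(w_t)$ as input, performs the grafts, runs the learner, and accepts if it makes at least $\mu/4$ mistakes. The learner is efficient, so the size of this test is bounded by a polynomial that does not depend on the conditioning.

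By Theorem 2, replacing uniform $w_t$ by planted ones changes the acceptance probability by at most $3r/\ln n\le0.01$. When $E$ fails, the $w_t$ are not used. Averaging over the ideal phase and applying the claim gives

$$
\Pr[\text{the learner makes at least }\mu/4\text{ mistakes in the real phase}]\ge0.98. \tag{6}
$$

**Step 4: repeating the phase.** Let $J=\lfloor1/(800\varepsilon)\rfloor\ge1/(1600\varepsilon)$. Start with $V=[n]$ and run up to $J$ real phases. After each one, remove $N\cup R^+$ from $V$. Stop early if $|V|<n/2$. There are at most $JT$ rounds, which is polynomial in $n$.

Let $S$ be the union of the sets $R^+$ over all phases. The sets removed after different phases are disjoint. By (4), $S$ meets every positive example and no negative example. So the whole sequence is labelled by a disjunction.

By (5), the expected number of removed variables is at most $8\varepsilon nJ\le n/100$. All $J$ phases are therefore run with probability at least $0.98$. By (6), the expected number of phases that are run and produce fewer than $\mu/4$ mistakes is at most $0.02J$. With probability at least $0.96$, there are at most $J/2$ such phases. Hence, with probability at least $0.94$, the number of mistakes is at least

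$$
\frac J2\cdot\frac\mu4\ \ge\ \frac{n}{204800\,b}.
$$

The sequence is generated independently of the learner's coins. Some fixed sequence therefore causes this many mistakes with probability at least $0.94>1/3$. It follows that $M\ge n/(204800\,b)$, and (2) completes the proof. ∎

### A.4 Miscellaneous result

The following routine amplification reduces the advantage in Assumption 1.

**Theorem 4.** *Let $k$ and $P$ be given by Assumption 1 for an integer $s\ge2$. For every polynomial $q$ and all large $v$, every test of size $q(v)$ has advantage at most $1/\ln v$ between keyed and random instances with $v^{s-1}$ samples on $v$ points.*

*Proof.* Suppose that a test with larger advantage exists for infinitely many $v$. For such a $v$, let $g=\lceil\ln^3v\rceil$. Take an instance with $(gv)^s$ samples on $gv$ points, and split the points into $g$ groups of size $v$.

A tuple lies inside a given group with probability at least $(2g)^{-k}$. By a Chernoff bound, with probability $1-o(1)$ every group contains at least $v^{s-1}$ tuples. Condition on which samples lie in which groups, and keep the first $v^{s-1}$ in each group. The groups use disjoint parts of the key. We thus obtain $g$ independent instances on $v$ points, all keyed or all random according to the input.

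Run the test on each of them. Compare the fraction accepted with the midpoint of the test's two acceptance probabilities. By Hoeffding's inequality, this identifies the type of the input except with probability at most $\exp(-g/(2\ln^2v))\le v^{-1/2}$.

We have built tests of polynomial size with advantage $1-o(1)$ for infinitely many sizes $gv$. This contradicts Assumption 1. ∎
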